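# Active Learning via Regression: The Price of Dropping Realizability

Claude

*Autonomous unpublished manuscript*

## Abstract

Aiyer, Ganju, Sridharan and Sriraman showed that the known label complexity bounds for regression-based active learning survive when realizability is replaced by a subdistribution assumption: on every region of the input space, the least-squares fit from a convex class has the Bayes sign and enough margin. We show that the *optimal* label complexity does not survive. We construct a convex class and a marginal for which, under Massart noise with constant margin, $O(\log^3(1/\epsilon))$ passive samples suffice in the realizable case. Under the subdistribution assumption, every active learner needs $\Omega(1/(\epsilon\log^2(1/\epsilon)))$ labels, even if all fits are at least as confident as the truth.

We then determine the worst-case loss. For closed convex classes of pseudo-dimension $d$, known atomless marginals, Massart margin $\gamma$ and such confident fits, it is a factor of $\min\{d,1/(\gamma\epsilon)\}$, up to logarithms and a factor of four in the accuracy. The upper bound simulates an arbitrary realizable learner. It involves no disagreement coefficient, but it is not computationally efficient.

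## 1. Introduction

We study binary classification with inputs drawn from a marginal $P$ on $\mathcal X$ and labels drawn with conditional probability $\eta(x)=\mathbb P[Y=1\mid X=x]$. A function $f:\mathcal X\to[0,1]$ gives the classifier $h_f=\mathbb 1\{f>1/2\}$. An active learner sees unlabeled inputs, pays for the labels it requests, and seeks a classifier $h$ with small excess risk
$$\mathcal E_\eta(h)=\mathbb E_{x\sim P}\big[\,|2\eta(x)-1|\;\mathbb 1\{h(x)\ne h_\eta(x)\}\big].$$

Regression-based learners model $\eta$ by a class $\mathcal F$. Their analyses usually assume realizability, meaning $\eta\in\mathcal F$ (Hanneke and Yang, 2019; Zhu and Nowak, 2022). Aiyer et al. ask for less. They take $\mathcal F$ convex and require the least-squares fit on each subdistribution to have the sign of $\eta-1/2$ and margin at least $\psi(|\eta-1/2|)$. Under Massart noise with margin $\gamma$, their Theorem 14 gives a label bound of order $\mathsf{comp}\cdot\theta/\psi^2(\gamma)$, up to logarithms. Here $\mathsf{comp}$ is the complexity of regression over $\mathcal F$, and $\theta$ is the value function disagreement coefficient. Ganju et al. (2025) extend the approach to multiclass problems. Banerjee and Gopalan (2023) study a similar condition for bandits.

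These results match a known *upper bound* for the realizable problem, and that bound can be very loose for a given class and marginal. They therefore leave open whether the weaker assumption is really free. If $m$ labels suffice for $(\mathcal F,P)$ under realizability, how many are needed under the subdistribution assumption?

We answer this question for known atomless marginals. The following statements concern Massart noise and $\psi(t)=t$.

1. **The gap can be exponential.** For one convex class of infinite pseudo-dimension and one marginal, realizable passive learning takes $O(\log^3(1/\epsilon))$ samples. Active learning under the assumption takes $\Omega(1/(\epsilon\log^2(1/\epsilon)))$ labels (Corollary 6).
2. **A complexity factor is necessary.** For all large $m$ and $d$, some convex class of pseudo-dimension at most $d$ needs at most $m$ labels under realizability and $\Omega(md)$ under the assumption, for suitable $\gamma$ and $\epsilon$ (Corollary 7).
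3. **That factor is sufficient.** For every closed convex class of pseudo-dimension $d$, a realizable learner with $m$ labels can be converted into a learner with $\tilde O(md)$ labels and four times the excess risk (Theorem 9). This conversion also covers Tsybakov noise.

Together with a simple passive bound, these results show that the worst-case ratio of the two label complexities is $\min\{d,1/(\gamma\epsilon)\}$ up to logarithms (Theorem 11).

The closest work on marginal-specific guarantees is that of Dasgupta (2004) and Price and Zhou (2023). They compete with the best algorithm for a binary hypothesis class, within the same kind of noise model. Our benchmark is the best algorithm for a *stronger* model, in which the numerical values of $\eta$ can carry information. Neither their results nor those of Aiyer et al. compare these two models.

Several of our ingredients are borrowed. Placing an informative region next to a region of singletons follows an example of Price and Zhou. So does running an optimal learner on majority answers to obtain a query distribution. We also use secret sharing from linear codes (Massey, 1993), the halving algorithm (Littlestone, 1988), and the reduction of decision making to online estimation (Foster et al., 2021). The new ingredients are a convex class in which the subdistribution assumption holds for secret-shared targets, and a way to run halving when $\eta$ lies outside the class.

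### 1.1. Preliminary Definitions

Throughout, $P$ is atomless and known to the learner, and all functions are measurable. An active learner sees an infinite i.i.d. sequence from $P$ and adaptively requests the labels of at most $m$ distinct members. A passive learner requests the first $m$. Learners may be randomized. The letters $c,C$ denote positive absolute constants, and $\mathrm{sg}_\eta=2h_\eta-1$.

**Definition 1 (Noise Conditions)** *The function $\eta$ has Massart margin $\gamma$ if $|\eta-1/2|\ge\gamma$ almost surely. It satisfies a Tsybakov condition with parameters $(b,\beta)$ if $P(|\eta-1/2|<t)\le bt^\beta$ for all $t>0$.*

**Assumption 2 (Subdistribution Assumption; Aiyer et al., Assumption 13)** *There is a non-decreasing $\psi:[0,\frac12]\to[0,\frac12]$ with the following property. For every $Q\subseteq\mathcal X$ with $P(Q)>0$, the loss $\mathbb E[(f-\eta)^2\mathbb 1_Q]$ attains its minimum over $\mathcal F$, and every minimizer $f$ satisfies*
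$$\mathrm{sg}_\eta\cdot(f-\tfrac12)\ge\psi(|\eta-\tfrac12|)\tag{1}$$
*almost surely on $Q$.*

Inequality (1) combines the sign and margin conditions of Aiyer et al. It differs from them only in how ties at $1/2$ are treated, and our examples have no ties. One could also ask that some minimizer satisfy (1) almost surely on all of $\mathcal X$. Our lower bounds for convex classes meet this stronger requirement, and our upper bounds do not need it.

We write
$$\mathcal K_\eta=\{g\in\mathcal F:\ g\text{ satisfies (1) almost surely on }\mathcal X\}.$$
Wherever $\psi(|\eta-\frac12|)>0$, a function $g\in\mathcal K_\eta$ has the same sign as $\eta$. Hence, for every classifier $h$,
$$2\,\mathbb E\big[\psi(|\eta-\tfrac12|)\,\mathbb 1\{h\neq h_\eta\}\big]\le\mathcal E_g(h).\tag{2}$$
If $\psi(t)=t$, the left side is $\mathcal E_\eta(h)$, and $g$ inherits every Massart or Tsybakov condition that $\eta$ satisfies.

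**Definition 3 (Label Complexities)** *Fix $(\mathcal F,P)$. Let $\Lambda_{\rm real}(\gamma,\epsilon)$ be the least $m\ge1$ for which some active learner with $m$ labels attains excess risk at most $\epsilon$, with probability at least $9/10$, for every $\eta\in\mathcal F$ with Massart margin $\gamma$. Define $\Lambda_{\rm sub}(\gamma,\epsilon)$ in the same way, over all $\eta$ with Massart margin $\gamma$ that satisfy Assumption 2 with $\psi(t)=t$.*

Every realizable $\eta$ satisfies Assumption 2 with $\psi(t)=t$, so $\Lambda_{\rm real}(\gamma,\epsilon)\le\Lambda_{\rm sub}(\gamma,\epsilon)$.

To treat probabilities near $0$ and $1$, we use the transform $\varphi(p)=\frac2\pi\arcsin\sqrt p$. It satisfies $|\varphi(p)-\varphi(q)|\le\sqrt{|p-q|}$ (Lemma 14), and it is Lipschitz away from $0$ and $1$.

**Definition 4 (Entropy)** *A set $\mathcal G\subseteq\mathcal F$ is a $\sigma$-net if every $f\in\mathcal F$ has some $v\in\mathcal G$ with $\sup_x|\varphi(f(x))-\varphi(v(x))|\le\sigma$. We set $H(\mathcal F,\sigma)=\ln(30|\mathcal G|)$ for a smallest such net.*

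The pseudo-dimension of a convex class equals its affine dimension. It is at most the affine dimension by the usual bound for vector spaces. Conversely, if the affine dimension is at least $d$, the restriction of the class to some $d$ points has nonempty interior in $\mathbb R^d$, so those points are pseudo-shattered. A closed convex class of pseudo-dimension $d\ge1$ is therefore compact in the supremum norm, and a volume argument gives
$$H(\mathcal F,\sigma)\le\ln 30+d\ln(3/\sigma^2).\tag{3}$$

## 2. Lower Bounds via Secret Sharing

All of our lower bounds for convex classes come from one construction.

**Theorem 5** *Let $s\ge1$ be an integer, $N=2^s$, and $k\ge8s$ a multiple of $8$. Let $\alpha\in(0,\frac18]$ and $\gamma\in(0,\frac14]$. There are an atomless marginal $P$ and a polytope $\mathcal F$ of functions into $[\frac14,\frac78]$, of pseudo-dimension at most $1024sk+N$, such that the following hold.*

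1. *For every $\delta\in(0,1)$, a passive learner with $C\alpha^{-2}\ln(N/\delta)$ samples returns the Bayes classifier with probability at least $1-\delta$, for every $\eta\in\mathcal F$ with Massart margin $\gamma/2$.*
2. *For every $\epsilon<\gamma/N$,*
$$\Lambda_{\rm sub}(\gamma,\epsilon)\ge c\min\{k/\alpha^2,\ N/\gamma^2\}.$$

The realizable learner in part 1 tolerates half the margin of the instances in part 2. Thus the separation does not rest on the exact value of $\gamma$.

**The codes.** Put $\ell=256s$. By Lemma 12 there are vectors $\chi_u\in\{\pm1\}^\ell$, indexed by $u\in\mathbb F_2^s$, with $|\langle\chi_u,\chi_v\rangle|\le\ell/8$ for $u\ne v$. There is also a linear map $G:\mathbb F_2^s\times\mathbb F_2^{k/2-s}\to\mathbb F_2^k$ with two properties:

- **Distance.** If $z\ne z'$, then $G(z)$ and $G(z')$ differ in more than $k/40$ coordinates.
- **Secrecy.** For fixed $u$ and uniform $r$, any set of at most $k/40$ coordinates of $G(u,r)$ is uniformly distributed.

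We call $u$ the *secret* of $z=(u,r)$.

**The marginal.** The space consists of finitely many cells, each a copy of $[0,1]$ with a uniform distribution. There are $N$ *test cells*, indexed by $v\in\mathbb F_2^s$, each of mass $1/(2N)$. The remaining mass is divided equally among the *hint cells*
$$(i,a,j,b)\in[\ell]\times\{\pm1\}\times[k]\times\{0,1\}.$$
The $2k$ hint cells with a given $(i,a)$ form a *block*. A secret $u$ *marks* the block $(i,a)$ if $\chi_u(i)=a$.

**The targets.** For $z=(u,r)$, let $\eta_z$ equal $\frac12+\gamma$ on test cell $u$ and $\frac12-\gamma$ on the other test cells. On the hint cells, let
$$\eta_z(i,a,j,b)=\tfrac34+\alpha\,\mathbb 1\{G(z)_j=b\}.$$
Let $D_z$ be the union of those hint cells that lie in blocks marked by $u$ and have $\eta_z=\frac34$.

**The class.** Let $\mathcal F_z$ consist of the functions $f$, constant on cells, such that

- $f=\eta_z$ outside $D_z$;
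- $\frac34\le f\le\frac34+\alpha$ on $D_z$;
- $f-\eta_z$ has average exactly $\alpha/80$ on each block marked by $u$.

This polytope contains $\eta_z+\frac{\alpha}{40}\mathbb 1_{D_z}$. Finally, set $\mathcal F=\mathrm{conv}\bigcup_z\mathcal F_z$.

**Proof Idea:** Members of $\mathcal F_z$ reveal the secret through raised averages on the marked blocks, and a few random labels detect this. The target $\eta_z$ has the same average on every block. It encodes the secret only through $G(z)$, of which a learner must read a constant fraction.

The distance of the code gives Assumption 2. A function built from other codewords already has raised values on many cells of $D_z$. It can therefore be moved pointwise toward $\eta_z$ until it lies in $\mathcal F_z$. So on every subdistribution, some best fit lies in $\mathcal F_z$. Appendix A gives the proof, together with those of the following two corollaries.

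**Corollary 6** *There are a single convex class and a single atomless marginal such that, for all $\epsilon\le1/16$, the following hold. A passive learner with $C\log^3(1/\epsilon)$ samples attains excess risk $\epsilon$, with probability at least $9/10$, for every $\eta\in\mathcal F$ with Massart margin $1/8$. On the other hand,*
$$\Lambda_{\rm sub}(\tfrac14,\epsilon)\ge\frac{c}{\epsilon\log^2(1/\epsilon)}.$$

**Corollary 7** *For all sufficiently large $m$ and $d$, there are a closed convex class of pseudo-dimension at most $d$, an atomless marginal, and $\gamma,\epsilon>0$ such that*
$$\Lambda_{\rm real}(\gamma,\epsilon)\le m\qquad\text{and}\qquad\Lambda_{\rm sub}(\gamma,4\epsilon)\ge c\,md.$$
*Likewise, fix $p>0$. For all sufficiently large $m$, there is such an example with $H(\mathcal F,\sigma)\le C_p\sigma^{-p}$ for all $\sigma\le1$, with $\Lambda_{\rm real}(\gamma,\epsilon)\le m$, and with $\Lambda_{\rm sub}(\gamma,4\epsilon)\ge c_p\,m^{1+p/2}$.*

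## 3. Upper Bounds via Simulation

We now show that these examples are essentially the worst possible. The obstacle to using a realizable learner is that each query distribution has its own best fit. No single member of $\mathcal F$ can be named in advance as the truth.

The next lemma lets us name one afterward. It says that if interval constraints are satisfied both by $\eta$ and by some member of $\mathcal F$, then they are nearly satisfied by a member of $\mathcal K_\eta$. It is in the spirit of the relation between weighted optima and admissible points of convex sets (Arrow, Barankin and Blackwell, 1953). We write $f[S]=\mathbb E[f(x)\mid x\in S]$.

**Lemma 8** *Let $\mathcal F$ be convex and compact in the supremum norm, and let $\eta$ satisfy Assumption 2. Fix an integer $T\ge1$ and $\xi\in(0,1)$, and put*
$$\delta(T,\xi)=\frac{\xi^4}{32T(T+1)}.$$
*Let $S_1,\dots,S_T$ be sets of positive mass, on each of which every $f\in\mathcal F$ oscillates by at most $\delta(T,\xi)$. Let $I_1,\dots,I_T$ be closed intervals with $\eta[S_j]\in I_j$. If some $f_0\in\mathcal F$ has $f_0[S_j]\in I_j$ for all $j$, then some $g\in\mathcal K_\eta$ has $\mathrm{dist}(g[S_j],I_j)\le\xi$ for all $j$.*

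Let $\mathsf A$ be any active learner with $m$ labels. By padding, assume that it makes exactly $m$ queries. For any $f:\mathcal X\to[0,1]$, consider running $\mathsf A$ with labels simulated from $f$. Let $\nu_f$ be the law of its output, and let $\mu_f$ be the law of a uniformly chosen one of its $m$ query points. Both laws are determined by $\mathsf A$, $P$ and $f$, so they cost no labels. Also $\mu_f\ll P$, because every query comes from the unlabeled sequence.

Algorithm 1 uses a finite partition of $\mathcal X$ on whose cells every $f\in\mathcal F$ is nearly constant. Such a partition is obtained by rounding the values of the functions in a sufficiently fine finite net. Similar partitions are used by Hanneke and Yang (2015) to imitate repeated queries.

---

**Algorithm 1** Simulating a Realizable Learner

**Parameters:** $\sigma=10^{-4}/\sqrt m$, $\ H=H(\mathcal F,\sigma)$, $\ T=\lceil H/\sigma^2\rceil$, $\ \xi=(\sigma^2/2)^T$.

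Fix a smallest $\sigma$-net $\mathcal G$, and a finite partition on whose cells every $f\in\mathcal F$ oscillates by at most $\delta(T,\xi)$. Set $W_0=\mathcal F$ and $V_0=\mathcal G$.

**for** $j=1,\dots,T$ **do**

1. Let $\bar f_j(x)$ be the lower median of the values $v(x)$, $v\in V_{j-1}$.
2. Draw $x_j\sim\mu_{\bar f_j}$, and let $S_j$ be its cell. Independently draw $U_j$ uniformly from $[0,1]$, and set $t_j=\max\{\sigma,\sqrt{U_j}\}$.
3. Query $n_j=\lceil\ln(60T)/(2t_j^2)\rceil$ fresh points of $S_j$, and let $\hat p_j$ be their mean label. Set $J_j=\{p\in[0,1]:|\varphi(p)-\varphi(\hat p_j)|\le t_j\}$.
4. Let $q_j$ be a point of $R_j=\{f[S_j]:f\in W_{j-1}\}$ nearest to $J_j$. Let $I_j\subset\mathbb R$ be the closed $\sigma^2$-neighborhood of $\mathrm{conv}(J_j\cup\{q_j\})$.
5. Set $W_j=\{f\in W_{j-1}:f[S_j]\in I_j\}$. Let $V_j$ consist of the members of $\mathcal G$ within distance $\sigma$ of some member of $W_j$, in the metric of Definition 4.

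**end for**

**return** the majority vote $\hat h(x)=\mathbb 1\{\bar\nu(h(x)=1)>\frac12\}$, where $\bar\nu=\frac1T\sum_j\nu_{\bar f_j}$.

The algorithm stops with an arbitrary output if $\sum_jn_j$ would exceed thirty times its expectation.

---

**Theorem 9** *Let $\mathcal F$ be convex and compact in the supremum norm, and let $P$ be atomless. Algorithm 1 uses at most*
$$C\,mH\log(2m)\log(mH)\quad\text{labels},\qquad H=H(\mathcal F,10^{-4}/\sqrt m).$$
*Suppose that $\eta$ satisfies Assumption 2. Suppose also that, for every $g\in\mathcal K_\eta$, the learner $\mathsf A$ run on labels from $g$ attains $\mathcal E_g\le\epsilon$ with probability at least $9/10$. Then, with probability at least $9/10$,*
$$2\,\mathbb E\big[\psi(|\eta-\tfrac12|)\,\mathbb 1\{\hat h\ne h_\eta\}\big]\le4\epsilon.$$

*In particular, let $\psi(t)=t$. Any realizable guarantee under a Massart or Tsybakov condition then transfers to Assumption 2 under the same condition, with excess risk $4\epsilon$. For pseudo-dimension $d\ge1$, the number of labels is at most $C\,md\log^2(2m)\log(2md)$.*

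If $H(\mathcal F,\sigma)=O(\sigma^{-p})$, the bound is $\tilde O(m^{1+p/2})$. By Corollary 7, both this bound and the bound $\tilde O(md)$ are optimal up to logarithms.

**Proof Idea:** Step 4 widens the confidence interval until it reaches the version space. The version space therefore never empties, and its values on $S_j$ are confined to a range of order $t_j$. If a final survivor is far from the median in some round, that round halved $V_j$. This happens at most $\log_2|\mathcal G|$ times.

The random accuracy $t_j$ detects a deviation $\Delta$ with probability of order $\Delta^2$, at a logarithmic expected cost. Hence every final survivor is close to the medians in mean square on the queries of $\mathsf A$. By Lemma 8, one survivor lies in $\mathcal K_\eta$, and $\mathsf A$ cannot distinguish it from a typical median.

When $d$ is large, a passive method is better. It adapts the reduction of Hopkins et al. (2021).

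**Proposition 10** *For every $(\mathcal F,P)$ and all $\gamma,\epsilon\in(0,\frac12]$,*
$$\Lambda_{\rm sub}(\gamma,4\epsilon)\le C\,\Lambda_{\rm real}(\gamma,\epsilon)/(\gamma\epsilon).$$

**Proof** Let $m=\Lambda_{\rm real}(\gamma,\epsilon)$. Fix the unlabeled data and internal randomness of an optimal realizable learner, and list its outputs for all $2^m$ label sequences. Do this twice, independently. Taking $Q=\mathcal X$ in Assumption 2 gives some $g\in\mathcal K_\eta$, which has Massart margin $\gamma$. By (2), with probability at least $0.99$ the combined list contains a classifier with $\mathcal E_\eta\le\epsilon$.

Now minimize empirical classification error over the list, using $Cm/(\gamma\epsilon)$ fresh labeled samples. The difference between the losses of $h$ and $h_\eta$ has mean $\mathcal E_\eta(h)$ and variance at most $\mathcal E_\eta(h)/(2\gamma)$. Apply Bernstein's inequality and a union bound. With probability at least $0.99$, all these means are estimated to within $(\mathcal E_\eta(h)+\epsilon)/3$. The empirical minimizer then has excess risk at most $3\epsilon$. ■

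**Theorem 11** *Let $d$ exceed an absolute constant, let $\gamma\le1/4$ and $\epsilon\le\gamma/16$, and put $\rho=\min\{d,1/(\gamma\epsilon)\}$. Then*
$$\frac{c\,\rho}{\log^2\rho}\ \le\ \sup_{\mathcal F,P}\ \frac{\Lambda_{\rm sub}(\gamma,4\epsilon)}{\Lambda_{\rm real}(\gamma,\epsilon)}\ \le\ C\rho\log^3\frac1\epsilon,$$
*where the supremum is over closed convex classes of pseudo-dimension at most $d$ and atomless marginals.*

**Proof** If $\rho=1/(\gamma\epsilon)$, the upper bound is Proposition 10. Otherwise $d\le\epsilon^{-2}$. The VC bound then gives $m=\Lambda_{\rm real}(\gamma,\epsilon)\le Cd/\epsilon^2\le C\epsilon^{-4}$, and Theorem 9 gives the upper bound.

For the lower bound, let $N=2^s$ be the largest power of two not exceeding $\min\{d/2,\gamma/(8\epsilon)\}$. Then $1\le s\le\log_2\rho$ and $4\epsilon<\gamma/N$. Let $k$ be the largest multiple of $8$ not exceeding $d/(2048s)$. For large $d$ we have $k\ge8s$. Theorem 5 with $\alpha=1/8$ gives a class of pseudo-dimension at most $d$ with
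$$\Lambda_{\rm real}(\gamma,\epsilon)\le Cs,\qquad\Lambda_{\rm sub}(\gamma,4\epsilon)\ge c\min\{d/s,\ N/\gamma^2\}\ge c'\rho/s.\qquad■$$

**Example 1 (Convexity cannot be dropped from Theorem 9)** *Keep the $N=2^s$ test cells of Section 2, with $\gamma=1/4$. Replace the hint cells by $\ell$ cells of equal mass. Let $f_u$ equal $\frac34$ on test cell $u$, $\frac14$ on the other test cells, and $\frac34+\chi_u(i)/8$ on hint cell $i$. Take $\mathcal F=\{f_u\}$. Its entropy is $O(s)$. By Hoeffding's inequality, correlating the hint labels with the vectors $\chi_v$ identifies any $\eta\in\mathcal F$ from $O(s)$ samples.*

*Now let $\eta_u$ equal $f_u$ on the test cells and $\frac34$ on the hint cells. All members of $\mathcal F$ have the same loss at every hint point. So every minimizer on $Q$ agrees with $\eta_u$ almost surely on the test part of $Q$, and Assumption 2 holds with $\psi(t)=t/2$. The hint labels do not depend on $u$. By (5) below, identifying $u$ takes $\Omega(2^s)$ labels.*

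**Example 2 (Theorem 9 can improve exponentially on the disagreement bound)** *Take instead $\mathcal F=\mathrm{conv}\{f_u\}$. Its only members with Massart margin $1/4$ are the $f_u$, so $m=O(s)$ labels suffice under realizability. By Hoeffding's inequality, every member is uniformly within $\sigma$ of an average of $O(s/\sigma^2)$ vertices. Hence $H(\mathcal F,\sigma)=O(s^2/\sigma^2)$, and Theorem 9 uses $\tilde O(s^4)$ labels.*

*The disagreement coefficient at scale $1/4$ is $\Omega(2^s)$. Indeed, under the uniform distribution on the test cells, the $f_u$ are within squared distance $1/(2N)$ of one another, yet their values differ by $1/2$ at every test cell.*

## 4. Discussion

The subdistribution assumption preserves the disagreement-based bound, but it does not preserve optimal label complexity. For compact convex classes and known atomless marginals, the factor $\theta/\psi^2(\gamma)$ in the bound of Aiyer et al. can be traded for the realizable label complexity. A complexity factor must then remain. We close with three remarks.

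1. Theorem 5 is consistent with the label bound of Aiyer et al. It shows that their bound cannot be strengthened to a comparison with the best realizable learner that loses only logarithms in the dimension. This remains true for nearly realizable problems, since $\eta_z$ is uniformly within $\alpha/40$ of $\mathcal F$.

2. Algorithm 1 controls only the number of labels. It uses the marginal, a net of the class, and a very fine partition. We do not know whether a regression oracle and a moderate unlabeled sample can give the same guarantee.

3. Atomlessness is used to pass from restrictions of $P$ to reweightings of $P$ (Lemma 16). For marginals with atoms, Theorem 9 holds if the conclusion of that lemma is assumed directly. Our lower bounds are for Massart noise, and we have not determined the worst-case ratio for a fixed Tsybakov condition.

## References

S. Aiyer, A. Ganju, K. Sridharan, and V. Sriraman. Active and passive learning via regression: Beyond realizability. Manuscript.

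K. J. Arrow, E. W. Barankin, and D. Blackwell. Admissible points of convex sets. In *Contributions to the Theory of Games II*, 1953.

D. Banerjee and A. Gopalan. Bad values but good behavior: Learning highly misspecified bandits and MDPs. arXiv:2310.09358, 2023.

S. Ben-David and E. Blais. A tight composition theorem for the randomized query complexity of partial functions. In *FOCS*, 2020.

S. Dasgupta. Analysis of a greedy active learning strategy. In *NIPS*, 2004.

D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

A. Ganju, S. Aiyer, V. Sriraman, and K. Sridharan. Active learning via regression beyond realizability. arXiv:2506.00316, 2025.

S. Hanneke and L. Yang. Minimax analysis of active learning. *Journal of Machine Learning Research*, 16:3487–3602, 2015.

S. Hanneke and L. Yang. Surrogate losses in passive and active learning. *Electronic Journal of Statistics*, 13(2), 2019.

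M. Hopkins, D. M. Kane, S. Lovett, and G. Mahajan. Realizable learning is all you need. arXiv:2111.04746, 2021.

N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

J. L. Massey. Minimal codewords and secret sharing. In *6th Joint Swedish–Russian Workshop on Information Theory*, 1993.

E. Price and Y. Zhou. A competitive algorithm for agnostic active learning. In *NeurIPS*, 2023. arXiv:2310.18786.

Y. Zhu and R. Nowak. Efficient active learning with abstention. In *NeurIPS*, 2022. arXiv:2204.00043.

## Appendix A. Proofs for the Lower Bounds

### A.1. Proof of Theorem 5

There are $4\ell k+N=1024sk+N$ cells, which bounds the pseudo-dimension.

**Part 1.** Write $\eta\in\mathcal F$ as a convex combination of members of the sets $\mathcal F_z$. Let $\lambda_u$ be the total weight on those $z$ with secret $u$. On test cell $v$ we have $\eta=\frac12-\gamma+2\gamma\lambda_v$. Massart margin $\gamma/2$ therefore forces $\lambda_v\le\frac14$ or $\lambda_v\ge\frac34$. The Bayes label on this cell is $1$ exactly in the second case. On the hint cells it is always $1$.

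Block $(i,a)$ has mass $1/(4\ell)$, and the average of $\eta$ on it is
$$\tfrac34+\tfrac\alpha2+\tfrac\alpha{80}\sum_u\lambda_u\mathbb 1\{\chi_u(i)=a\}.$$
Define $\Phi_v(x)=a\chi_v(i)$ on block $(i,a)$, and $\Phi_v=0$ on the test cells. Then
$$\frac{320}{\alpha}\,\mathbb E[\Phi_v(X)Y]=\sum_u\lambda_u\frac{\langle\chi_u,\chi_v\rangle}{\ell}\in\Big[\lambda_v-\frac18,\ \lambda_v+\frac18\Big].$$
By Hoeffding's inequality, $C\alpha^{-2}\ln(N/\delta)$ samples estimate all $N$ left-hand sides with error less than $1/8$, with probability at least $1-\delta$. Thresholding the estimates at $1/2$ gives the Bayes classifier.

**Part 2.** Each $\eta_z$ has Massart margin $\gamma$, and by Lemma 13 it satisfies Assumption 2 with $\psi(t)=t$. Draw $z=(u,r)$ uniformly.

Bayes classifiers for distinct secrets disagree on test cells of total mass $1/N$. So for any classifier, the contributions of the test cells to its excess risks under two distinct secrets sum to at least $2\gamma/N$. A learner with excess risk less than $\gamma/N$ therefore identifies $u$.

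Put $c_0=10^{-7}$. It suffices to show that $u$ cannot be identified with probability $9/10$ from
$$n\le\min\Big\{\frac{c_0k}{80\alpha^2},\ \frac{N}{1100\gamma^2}\Big\}\tag{4}$$
labels. We allow the learner to choose any cell and receive a fresh label from it. This only helps the learner, since the unlabeled data are independent of $z$ and $\eta_z$ is constant on cells. We use the standard bound $\mathrm{KL}(p\|q)\le(p-q)^2/(q(1-q))$ for Bernoulli laws.

*Step 1: the hint labels can be simulated by reading few bits.* Simulations of noisy queries by occasional exact ones also appear in Ben-David and Blais (2020).

Call the hint cells with third index $j$ *column $j$*. Their labels can be supplied by two i.i.d. sequences, one for each value of $b$. The laws of these sequences depend only on the bit $w_j=G(z)_j$.

Put $M=\lfloor c_0/\alpha^2\rfloor$. Let $\Pi_0$ and $\Pi_1$ be the joint laws of the first $M$ terms of both sequences when $w_j=0$ and $w_j=1$. Then $\mathrm{KL}(\Pi_0\|\Pi_1)\le2M\cdot10\alpha^2$. By Pinsker's inequality, their total variation distance $\omega$ is at most $10^{-3}$. We can therefore write
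$$\Pi_w=(1-\omega)\Pi+\omega\Pi'_w\qquad(w\in\{0,1\})$$
for probability laws $\Pi,\Pi'_0,\Pi'_1$.

The simulator tosses an independent coin for each column, with probability $\omega$ of heads. On heads, it reads $w_j$ and draws these initial terms from $\Pi'_{w_j}$. On tails, it draws them from $\Pi$. It also reads $w_j$ if column $j$ is queried more than $M$ times, and it then generates the later terms directly. This reproduces the law of the labels exactly.

By (4), at most $n/(M+1)\le k/80$ columns are queried more than $M$ times. By Markov's inequality, there are more than $k/80$ heads with probability at most $0.08$. Outside that event, the simulator reads at most $k/40$ bits.

*Step 2: those bits are independent of the secret.* Condition on $u$. By the secrecy property, up to $k/40$ adaptively chosen bits of $G(u,r)$ are independent and uniform. Now replace $w$ by a uniform vector independent of $u$. The law of the interaction is unchanged until the simulator attempts to read more than $k/40$ bits. So the replacement changes the success probability by at most $0.08$. After the replacement, the hint labels are merely internal randomness for the learner.

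*Step 3: the test cells are too expensive.* Let $\mathbb P_u$ be the law of this modified interaction given $u$. Let $\mathbb P_\circ$ be its law when every test cell has mean $\frac12-\gamma$, and let $n_u$ be the expected number of queries to test cell $u$ under $\mathbb P_\circ$. Then $\sum_un_u\le n$, and the chain rule gives $\mathrm{KL}(\mathbb P_\circ\|\mathbb P_u)\le22\gamma^2n_u$. By the inequalities of Pinsker and Jensen, any guess $\hat u$ satisfies
$$\frac1N\sum_u\mathbb P_u(\hat u=u)\le\frac1N+\sqrt{\frac{11\gamma^2n}{N}}.\tag{5}$$
By (4), this is at most $0.6$. The original success probability is therefore at most $0.68$. ■

### A.2. Proofs of the Corollaries

**Proof of Corollary 6** For each $s\ge1$, take the example of Theorem 5 with $k=8\cdot2^s$, $\alpha=1/8$ and $\gamma=1/4$. Form the disjoint union of these spaces, giving component $s$ the mass $\pi_s=6/(\pi^2s^2)$. Let $\mathcal F$ be the product of the component classes.

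For the upper bound, put $s_0=\lceil\log_2(1/\epsilon)\rceil$. On components $s>s_0$, predict $1$ on the hint cells and $0$ on the test cells. At most one test cell in each component has Bayes label $1$, so the total error is at most $2^{-s_0}\le\epsilon$. On each component $s\le s_0$, apply part 1 of Theorem 5 with $\delta=1/(20s_0)$. This takes $O(s_0)$ samples from that component. By a Chernoff bound, $O(s_0^3)$ samples supply enough for all these components with probability at least $19/20$.

For the lower bound, take the largest $s$ with $\pi_s2^{-s}/4>\epsilon$. Then $2^s\ge c/(\epsilon\log^2(1/\epsilon))$. Use the targets $\eta_z$ on component $s$, and fixed realizable targets with margin $1/4$ on the other components. The squared loss separates over components, so Assumption 2 holds with $\psi(t)=t$. A successful learner attains conditional excess risk at most $\epsilon/\pi_s<2^{-s}/4$ on component $s$. By part 2 of Theorem 5, it needs $c2^s$ labels. ■

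**Proof of Corollary 7** Apply Theorem 5 with $s=1$, $\gamma=\alpha/\sqrt k$ and $\epsilon=\gamma/16$. Take $\alpha^2=C/m$, with $C$ large enough that $\Lambda_{\rm real}(\gamma,\epsilon)\le m$. Then $\Lambda_{\rm sub}(\gamma,4\epsilon)\ge ck/\alpha^2$.

For the first claim, take $k=8\lfloor(d-2)/8192\rfloor$.

For the second, take $k=8\lceil\alpha^{-p}\rceil$. The class has diameter at most $\alpha$ in the supremum norm. Its logarithmic covering number is therefore zero at scales $t\ge\alpha$. At smaller scales it is at most $(1024k+2)\ln(3\alpha/t)\le C_pt^{-p}$. Since $\varphi$ is Lipschitz on $[\frac14,\frac78]$, the entropy bound follows. ■

### A.3. Intermediate Lemmas

**Lemma 12** *The vectors $\chi_u$ and the map $G$ of Section 2 exist.*

**Proof** Choose the $\chi_u$ independently and uniformly. By Hoeffding's inequality, a given pair violates the correlation bound with probability at most $2e^{-\ell/128}=2e^{-2s}$. There are fewer than $4^s/2$ pairs, so the total failure probability is less than one.

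Choose $G$ as a uniform binary $k\times(k/2)$ matrix. At most $2^{0.17k}$ vectors in $\mathbb F_2^k$ have weight at most $k/40$, because the binary entropy of $1/40$ is less than $0.17$. The distance property therefore fails with probability at most $2^{k/2}\,2^{0.17k-k}=2^{-0.33k}$.

Secrecy holds if every set of at most $k/40$ rows is linearly independent on the $k/2-s$ columns that multiply $r$. This fails with probability at most $2^{0.17k}\,2^{-(k/2-s)}\le2^{-0.205k}$. For $k\ge8$, the two failure probabilities sum to less than one. ■

**Lemma 13** *Each $\eta_z$ satisfies Assumption 2 with $\psi(t)=t$. Moreover, for every $Q$, some minimizer satisfies (1) at every point of $\mathcal X$.*

**Proof** Fix $z=(u,r)$ and a block $B$ marked by $u$. We claim that every $f\in\mathcal F$ satisfies
$$\big((f-\eta_z)\mathbb 1_{D_z}\big)[B]\ge\alpha/80.\tag{6}$$
By linearity, it suffices to check this for $f\in\mathcal F_{z'}$. If $z'=z$, it holds by definition. If $z'\ne z$, more than $k/40$ of the $2k$ cells of $B$ have $\eta_z=\frac34$ and $\eta_{z'}=\frac34+\alpha$. On these cells $f-\eta_z=\alpha$. On the rest of $D_z$ we have $f-\eta_z\ge0$. This proves (6).

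Given $f\in\mathcal F$, let $\kappa_B\in(0,1]$ be $\alpha/80$ divided by the left side of (6). Define
$$f^\sharp=\eta_z+\kappa_B(f-\eta_z)\mathbb 1_{D_z}$$
on each marked block $B$, and $f^\sharp=\eta_z$ elsewhere. Then $f^\sharp\in\mathcal F_z$. We also have $|f^\sharp-\eta_z|\le|f-\eta_z|$ everywhere, and $f^\sharp=\eta_z$ outside $D_z$.

Minimizers on $Q$ exist because $\mathcal F$ is a polytope. If $f$ is one, comparison with $f^\sharp$ shows that $f=\eta_z$ almost surely on $Q\setminus D_z$. On $D_z$, every member of $\mathcal F$ is at least $\eta_z=\frac34$. Thus (1) holds almost surely on $Q$. The function $f^\sharp$ is also a minimizer, and it satisfies (1) everywhere. ■

## Appendix B. Proofs for the Upper Bounds

### B.1. Proof of Theorem 9

Write $\Delta(f,g;x)=|\varphi(f(x))-\varphi(g(x))|$ and $\mu_j=\mu_{\bar f_j}$. We first analyze the algorithm without its cap on labels.

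The cell $S_j$ almost surely has positive mass, since $\mu_j\ll P$. By induction, $W_j$ is compact, convex and nonempty, because any $f\in W_{j-1}$ with $f[S_j]=q_j$ remains in $W_j$. Thus each $R_j$ is a compact interval, and the sets $V_j$ are nonempty and decreasing.

**Step 1: a member of $\mathcal K_\eta$ survives.** By Lemma 14 and a union bound, with probability at least $1-1/30$ we have $\eta[S_j]\in J_j$ for all $j$. Assume that this holds.

Say that a point has *depth* $a$ in an interval if its closed $a$-neighborhood is contained in that interval. Put $\tau=\sigma^2/2$. We construct $f_j\in\mathcal F$ such that $f_j[S_i]$ has depth $\tau^j$ in $I_i$ for every $i\le j$.

Start with any $f_0\in\mathcal F$. Given $f_{j-1}$, choose $f'\in W_{j-1}$ with $f'[S_j]=q_j$, and set
$$f_j=\tau f_{j-1}+(1-\tau)f'.$$
For $i<j$, convexity gives depth $\tau\cdot\tau^{j-1}$. For $i=j$, we have $|f_j[S_j]-q_j|\le\tau$, which gives depth $\sigma^2-\tau\ge\tau^j$.

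Thus both $f_T[S_i]$ and $\eta[S_i]$ have depth $\xi=\tau^T$ in $I_i$, for every $i$. Apply Lemma 8 to the intervals $I_i$ shortened by $\xi$ at each end. This gives a function
$$g\in\mathcal K_\eta\cap W_T.$$

**Step 2: large deviations halve the net.** We claim that the values $\varphi(f[S_j])$, for $f\in W_j$, span a range of at most $4t_j$.

If $R_j$ meets $J_j$, then $I_j$ is the $\sigma^2$-neighborhood of $J_j$. The range is then at most $2t_j+2\sigma$. Otherwise $q_j$ is the endpoint of $R_j$ facing $J_j$, so $R_j\cap I_j$ has length at most $\sigma^2$. The range is then at most $\sigma$. This proves the claim.

Each $f\in\mathcal F$ oscillates by at most $\sigma^2$ on $S_j$. Passing from $f[S_j]$ to $f(x_j)$, and then to a net point, moves the value of $\varphi$ by at most $2\sigma$. So the values $\varphi(v(x_j))$, for $v\in V_j$, span a range of at most $4t_j+4\sigma\le8t_j$.

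For $v\in\mathcal G$, define
$$Z_j(v)=\mathbb 1\{\Delta(v,\bar f_j;x_j)>8t_j\}.$$
If $v\in V_j$ and $Z_j(v)=1$, then all of $V_j$ lies strictly on one side of the median at $x_j$. Hence $|V_j|\le|V_{j-1}|/2$. Consequently,
$$\sum_{j=1}^TZ_j(v)\le\log_2|\mathcal G|\qquad\text{for every }v\in V_T.\tag{7}$$

**Step 3: every survivor is close to the medians.** For $\Delta\in(8\sigma,1]$ we have $\mathbb P(8t_j<\Delta)=\Delta^2/64$. So the conditional mean $p_j(v)$ of $Z_j(v)$, given the previous rounds, satisfies
$$p_j(v)\ge\tfrac1{64}\,\mathbb E_{x\sim\mu_j}\Delta(v,\bar f_j;x)^2-\sigma^2.$$

An indicator $Z$ with mean $p$ has $\mathbb Ee^{-Z}\le e^{-p/2}$. Therefore $\exp\sum_{i\le j}(p_i(v)/2-Z_i(v))$ is a supermartingale. Apply Markov's inequality and a union bound. With probability at least $1-1/30$, every $v\in\mathcal G$ satisfies
$$\sum_jp_j(v)\le2\sum_jZ_j(v)+2H.$$
For $v\in V_T$, the right side is at most $5H$ by (7). Since $H\le T\sigma^2$, we get
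$$\frac1T\sum_j\mathbb E_{\mu_j}\Delta(v,\bar f_j;x)^2\le384\sigma^2.$$
The function $g$ of Step 1 is within $\sigma$ of some $v\in V_T$. Hence
$$\frac1T\sum_j\mathbb E_{\mu_j}\Delta(g,\bar f_j;x)^2\le770\sigma^2.\tag{8}$$

**Step 4: the majority vote is accurate.** Fix an outcome for which the events above hold. Then $g$ is a fixed member of $\mathcal K_\eta$. The set $\mathcal B=\{h:\mathcal E_g(h)>\epsilon\}$ therefore has $\nu_g(\mathcal B)\le1/10$. By Lemma 15 and (8),
$$\bar\nu(\mathcal B)\le\tfrac1{10}+\tfrac1{10}+400m\cdot770\sigma^2\le\tfrac14.$$

If $\hat h(x)\ne h_g(x)$, then at least half of the mass of $\bar\nu$ disagrees with $h_g$ at $x$. At least a quarter of the mass both disagrees at $x$ and lies outside $\mathcal B$. Integrating against $|2g-1|\,dP$ gives
$$\mathcal E_g(\hat h)\le4\,\mathbb E_{h\sim\bar\nu}\big[\mathcal E_g(h)\mathbb 1\{h\notin\mathcal B\}\big]\le4\epsilon.$$
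The stated guarantee now follows from (2).

**Step 5: the number of labels.** We have $\mathbb E[t_j^{-2}]=1+\ln(1/\sigma^2)$, so
$$\mathbb E\sum_jn_j\le T\Big(1+\tfrac12\ln(60T)\big(1+\ln(1/\sigma^2)\big)\Big)\le C\,mH\log(2m)\log(mH).$$
The cap is exceeded with probability at most $1/30$. The three failure probabilities sum to $1/10$. The bound in terms of $d$ follows from (3). ■

### B.2. Concentration Lemmas

**Lemma 14** *For $p,q\in[0,1]$, put $\Delta=|\varphi(p)-\varphi(q)|$. Then $\Delta\le\sqrt{|p-q|}$, and*
$$\sqrt{pq}+\sqrt{(1-p)(1-q)}=\cos(\pi\Delta/2)\ge1-2\Delta^2.$$
*The mean $\hat p$ of $n$ independent $\mathrm{Bernoulli}(p)$ variables satisfies $\mathbb P(|\varphi(\hat p)-\varphi(p)|>t)\le2e^{-2nt^2}$.*

**Proof** Write $p=\sin^2a$ and $q=\sin^2b$, and assume without loss of generality that $0\le b\le a\le\pi/2$. Then
$$p-q=\sin(a-b)\sin(a+b)\ge\sin^2(a-b)\ge\Delta^2.$$
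The displayed identity is the formula for $\cos(a-b)$, and the inequality follows from $\cos y\ge1-y^2/2$. Finally, Jensen's inequality gives $\mathrm{KL}(q\|p)\ge-2\ln\cos(\pi\Delta/2)\ge2\Delta^2$. The tail bound is then Chernoff's bound. ■

**Lemma 15** *For any $f,g:\mathcal X\to[0,1]$ and any measurable set $\mathcal B$ of outputs,*
$$\nu_f(\mathcal B)\le\nu_g(\mathcal B)+\tfrac1{10}+400m\,\mathbb E_{x\sim\mu_f}\Delta(f,g;x)^2.$$

**Proof** Give a query at $x$ the cost $a(x)=1-\cos(\pi\Delta(f,g;x)/2)\le2\Delta(f,g;x)^2$. Let $\mathsf A'$ follow $\mathsf A$, but abort just before any query that would raise the total cost above $1/200$. Under labels from $f$, Markov's inequality bounds the probability of aborting by $400m\,\mathbb E_{\mu_f}\Delta^2$.

Condition on the unlabeled data and the internal randomness, whose laws do not depend on $f$ or $g$. Then $\mathsf A'$ is a finite decision tree in which every path costs at most $1/200$.

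The Hellinger affinity of two laws on the leaves is the sum, over leaves, of the square root of the product of their probabilities. We claim that if every path of a tree costs at most $\kappa\le1$, then the leaf laws under $f$ and $g$ have affinity at least $1-\kappa$. Indeed, if the root costs $a$, then Lemma 14 and induction on the depth give affinity at least $(1-a)(1-\kappa+a)\ge1-\kappa$.

The two leaf laws of $\mathsf A'$ therefore have total variation distance at most $\sqrt{2/200}=1/10$. Since $\mathsf A'$ agrees with $\mathsf A$ whenever it does not abort, the claim follows. ■

### B.3. Intermediate Lemmas

For a bounded weight function $w$, write $\mathcal L_w(f)=\mathbb E[w(f-\eta)^2]$. We use Lyapunov's convexity theorem in the following standard form. If $P$ is atomless, $0\le w\le1$, and $\phi_1,\dots,\phi_n$ are bounded, then some set $Q$ satisfies $\mathbb E[\mathbb 1_Q\phi_i]=\mathbb E[w\phi_i]$ for all $i$.

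**Lemma 16** *Let $\mathcal F$ be convex and compact in the supremum norm, and let $\eta$ satisfy Assumption 2. For every bounded $w\ge1$, every minimizer of $\mathcal L_w$ over $\mathcal F$ belongs to $\mathcal K_\eta$.*

**Proof** Rescale $w$ so that $0<w\le1$. Define the violation of (1) by
$$e_f=\big(\psi(|\eta-\tfrac12|)-\mathrm{sg}_\eta\cdot(f-\tfrac12)\big)_+.$$
Fix $\zeta>0$ and a finite $\zeta$-net of $\mathcal F$ in the supremum norm. Apply Lyapunov's theorem to the constant $1$ and to the functions $(f-\eta)^2$ and $e_f$, for $f$ in the net. This gives a set $Q$ of positive mass such that, for every $f\in\mathcal F$,
$$\big|\mathbb E[(\mathbb 1_Q-w)(f-\eta)^2]\big|\le2\zeta,\qquad\big|\mathbb E[(\mathbb 1_Q-w)e_f]\big|\le\zeta.$$

A minimizer $f_Q$ on $Q$ has $\mathbb E[\mathbb 1_Qe_{f_Q}]=0$ by Assumption 2. Therefore
$$\mathcal L_w(f_Q)\le\min_{\mathcal F}\mathcal L_w+4\zeta,\qquad\mathbb E[we_{f_Q}]\le\zeta.$$
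Let $\zeta\to0$ and take a uniform limit point $g$ of these functions. It minimizes $\mathcal L_w$ and has $e_g=0$ almost surely. By strict convexity of the loss, all minimizers agree almost surely. ■

**Proof of Lemma 8** Put $M=4(T+1)/\xi^2$ and $\delta=\delta(T,\xi)$, so that $2\delta MT=\xi^2/4$. Let
$$w_0=1+\sum_j\frac{\mathbb 1_{S_j}}{P(S_j)},$$
and let $f_1$ minimize
$$\mathcal L_{w_0}(f)+M\sum_j\mathrm{dist}(f[S_j],I_j)^2$$
over $\mathcal F$. This objective is at most $T+1$ at $f_0$. Hence $\mathrm{dist}(f_1[S_j],I_j)\le\xi/2$ for all $j$.

Since $\eta[S_j]\in I_j$, the projection of $f_1[S_j]$ onto $I_j$ lies between $f_1[S_j]$ and $\eta[S_j]$. So there is $\lambda_j\in[0,1]$ with
$$f_1[S_j]-\mathrm{proj}_{I_j}f_1[S_j]=\lambda_j\,(f_1-\eta)[S_j].$$
Set $w=w_0+M\sum_j\lambda_j\mathbb 1_{S_j}/P(S_j)$, and let $g$ minimize $\mathcal L_w$ over $\mathcal F$. By Lemma 16, $g\in\mathcal K_\eta$.

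First-order optimality of $f_1$ in the direction $g-f_1$ gives
$$\mathbb E[w_0(f_1-\eta)(g-f_1)]+M\sum_j\lambda_j\,(f_1-\eta)[S_j]\cdot(g-f_1)[S_j]\ge0.$$
On $S_j$, the function $g-f_1$ oscillates by at most $2\delta$, and $|f_1-\eta|\le1$. Replacing each product of averages by the average of the product therefore changes it by at most $2\delta$. Thus
$$\mathbb E[w(f_1-\eta)(g-f_1)]\ge-2\delta MT=-\xi^2/4.$$

First-order optimality of $g$ gives $\mathbb E[w(g-\eta)(f_1-g)]\ge0$. Adding these two inequalities yields
$$\mathbb E[w(g-f_1)^2]\le\xi^2/4.$$
Since $w\ge\mathbb 1_{S_j}/P(S_j)$, Jensen's inequality gives $|g[S_j]-f_1[S_j]|\le\xi/2$. Therefore $\mathrm{dist}(g[S_j],I_j)\le\xi$ for all $j$. ■
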